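\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\st}[1]{\mathsf{#1}}
\newcommand{\poly}{\mathit{poly}}

\title{The Least Rabin Number of a Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rabin's 1972 algorithm, recently reconstructed by Di Stasio and Vardi, recurses on the Rabin number: the number of states in the right-hand sides of the pairs. This number depends on how the condition is written. We study its minimum $r^*$ over all equivalent Rabin conditions on the same arena. First, a game can be solved in time polynomial in its size and $r^*!$, without knowing an optimal condition, and the opponent of the Rabin player needs at most $r^*!$ memory states. Second, computing $r^*$ is NP-hard and W[1]-hard even for one pair, but an equivalent condition with Rabin number $O(r^*3^{r^*})$ can be found in polynomial time. Finally, we construct games with $n=\Theta(r^*)$ states, two actions per player, and exponentially many pairs, in which the opponent needs $2^{\Omega(n\log n)}$ memory states. This is optimal up to the constant in the exponent. Thus the factorial that memoization removes from the running time cannot be removed from the strategies.
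\end{abstract}

\section{Introduction}

A Rabin condition is a list of pairs $(L_i,R_i)$ of sets of states. Player~0 wins a play if, for some $i$, the play returns to $L_i$ forever and eventually stays out of $R_i$. The cost of solving such a game is usually measured by the Rabin index $k$, the length of the list. Rabin's own algorithm~\cite{Rab72} uses another measure. As Di Stasio and Vardi~\cite{DV26} make explicit, it recurses on the \emph{Rabin number} $|\bigcup_i R_i|$. They also memoize the recursion, replacing its factorial cost by $2^{O(n)}$ on arenas with $n$ states.

Both measures are syntactic. If a right-hand side contains a long path that can be entered and left only at its ends, then one state of the path does the same job. For the index, passing to the best equivalent condition is a classical problem. For the Rabin number, it does not seem to have been considered. Let $r^*$ be the least Rabin number of a condition that has the same winning plays on the same arena. We ask whether $r^*$ can be computed, and what it says about the game.

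Our first result is that $r^*$ can be exploited without being known. We characterize $r^*$ as a hitting-set number, and deduce that a canonical parity game, built from the given condition, has at most $r^*!$ copies of each state. Hence Rabin games are fixed-parameter tractable in $r^*$, and Player~1 needs at most $r^*!$ memory states.

Our second result explains why one should not minimize the condition first. Computing $r^*$ is W[1]-hard, already for co-B\"uchi conditions. We can, however, find in polynomial time an equivalent condition whose Rabin number is bounded in terms of $r^*$ alone.

Finally, we ask whether the factorial is necessary when the arena has only $O(r^*)$ states. There the running time drops to $2^{O(r^*)}$ times a polynomial in the input size, and one might expect strategies to shrink in the same way. They do not. Even with two actions per player, Player~1 may need $2^{\Omega(n\log n)}$ memory states. With no restriction on the index, the worst-case memory for Streett objectives on $n$-state arenas is therefore $2^{\Theta(n\log n)}$.

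\section{Related work}

The least index of a language goes back to Wagner~\cite{Wag79}. Computing it is NP-hard for Rabin automata~\cite{KPB95} and polynomial for parity automata~\cite{CM99}. Casares and Mascle~\cite{CM24} study the minimization of colours and pairs on a fixed automaton structure. These works count pairs or colours, whereas we count states, which leads to directed cut problems. The forest and the parity game of Section~\ref{sec:use} are the alternating cycle decomposition of Casares, Colcombet, and Fijalkow~\cite{CCF21} and its associated transformation. What we add is the bound in terms of $r^*$.

Rabin games can be solved in time $(k!)^{1+o(1)}$ times a polynomial~\cite{MST24}, and the factor cannot be lowered to $2^{o(k\log k)}$ under the Exponential Time Hypothesis (ETH)~\cite{CJKLS22,CPPST24}. Algorithms that are single-exponential in $n$ appear in~\cite{LKX25,DV26}.

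On the side of strategies, latest appearance records give factorial upper bounds~\cite{GH82}. Dziembowski, Jurdzi\'nski, and Walukiewicz~\cite{DJW97} show that factorial memory is needed on arenas of linear size, for Muller conditions that are not Streett conditions. For Streett conditions, exponential lower bounds are classical~\cite{Les95}. Horn~\cite{Horn05} obtains $k!$ on arenas of size quadratic in $k$, which is subexponential in $n$. Our lower bound uses the nested-component argument found in~\cite{DJW97,Horn05}. One of its gadgets is inspired by the fair-scheduling bound of Fischer and Paterson~\cite{FP83}, and another by the write-once memories of Rivest and Shamir~\cite{RS82}.

\section{Preliminaries}

\subsection{Arenas and Strategies}

An \emph{arena} is a tuple $\langle V,v_0,\Sigma^0,\Sigma^1,\delta\rangle$ with $\delta:V\times\Sigma^0\times\Sigma^1\to V$. In each step Player~0 (he) picks an action, Player~1 (she) answers, and $\delta$ gives the next state. We write $n=|V|$, $M=n|\Sigma^0||\Sigma^1|$, and $[b]=\{1,\ldots,b\}$. The \emph{graph} of the arena has an edge from $v$ to each $\delta(v,\sigma^0,\sigma^1)$. All states are assumed reachable from $v_0$. A strategy of Player~1 with \emph{memory} $Q$ consists of an initial memory state and a function $Q\times V\times\Sigma^0\to\Sigma^1\times Q$.

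A turn-based game graph with $m$ edges yields an arena with $O(m)$ states and $\Sigma^0=\Sigma^1=\{0,1\}$. We replace each branching by a binary tree of fresh states, in which $\delta$ reads only the action of the owner.

\subsection{Rabin Conditions and Cycles}

Let $\rho=\{(L_1,R_1),\ldots,(L_k,R_k)\}$ be a Rabin condition. Its \emph{Rabin states} are the elements of $\bigcup_iR_i$. A set of states is \emph{accepting} if it meets $L_i$ and misses $R_i$ for some $i$, and \emph{rejecting} otherwise. We call this its \emph{status}. A union of rejecting sets is rejecting.

A \emph{cycle} is a set of states that induces a strongly connected subgraph with at least one edge. The cycles are exactly the sets of states that a play can visit infinitely often, and Player~0 wins the play if this set is accepting. Two conditions on an arena are \emph{equivalent} if they accept the same cycles. The \emph{least Rabin number} $r^*$ is the least number of Rabin states of a condition equivalent to $\rho$.

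We use three standard facts. Rabin games are determined, and if Player~0 wins then he has a positional winning strategy~\cite{Zie98}. In parity games the winner, whichever player it is, has a positional winning strategy~\cite{Zie98}. A parity game of size $N$ with $d$ priorities can be solved in time $\poly(N,2^d)$~\cite{CJKLS22}.

\section{Solving Games by the Least Rabin Number}\label{sec:use}

\subsection{Separating Sets}

A set $X\subseteq V$ is \emph{separating} if it meets $D\setminus C$ whenever $C\subseteq D$ are cycles, $C$ is accepting, and $D$ is rejecting. We call $C\cap X$ the \emph{trace} of $C$.

\begin{lemma}[The Separation Lemma]\label{lem:sep}
A set $X$ is separating iff it contains the Rabin states of some equivalent condition. Hence $r^*$ is the least size of a separating set.
\end{lemma}
\begin{proof}
Suppose that $X$ contains the Rabin states of an equivalent condition, and let $C\subseteq D$ be as above. Some pair $(L,R)$ of that condition accepts $C$. As $D$ meets $L$ and is rejecting, it meets $R$, necessarily outside $C$.

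Conversely, let $X$ be separating. For each $Y\subseteq X$ take the pair $(L_Y,X\setminus Y)$, where $L_Y$ consists of the states lying on no rejecting cycle with trace contained in $Y$. No rejecting cycle satisfies such a pair. Let $C$ be an accepting cycle with trace $Y$, and suppose that it misses $L_Y$. Then each of its states lies on a rejecting cycle with trace contained in $Y$. The union of these is a rejecting cycle $D\supseteq C$ with trace $Y$, a contradiction. So $C$ satisfies $(L_Y,X\setminus Y)$.
\end{proof}

\subsection{The Forest of Cycles}

Following~\cite{CCF21}, define an ordered forest $T$ whose nodes are labelled by cycles. The roots are the maximal cycles. The children of a node are its maximal subcycles of the opposite status. We identify a node with its label when no confusion arises. By construction:
\begin{equation}\label{eq:status}
\text{a cycle inside a node $N$, but inside no child of $N$, has the status of $N$.}
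\end{equation}

The children of a node are computable in polynomial time. For a rejecting node $D$, collect for each $i$ the maximal cycles within $D\setminus R_i$ that meet $L_i$, and keep the inclusion-maximal ones. For an accepting node, repeatedly replace a cycle $C$ satisfying a pair $(L_i,R_i)$ by the maximal cycles within $C\setminus L_i$. This loses no rejecting subcycle. The children of an accepting node are pairwise disjoint.

If a state $v$ lies on a cycle, then the nodes containing $v$ form a tree $T_v$.

\begin{lemma}[The Width Lemma]\label{lem:width}
Let $X$ be separating. Distinct children of a rejecting node that intersect have incomparable traces. Each tree $T_v$ has at most $|X|!$ leaves, and each branch of $T$ has at most $2|X|+2$ nodes.
\end{lemma}
\begin{proof}
If $C$ and $C'$ are such children, then $C\cup C'$ is a cycle, and it is rejecting by maximality. So $X$ meets both $C'\setminus C$ and $C\setminus C'$. The trace also shrinks strictly from a rejecting node to a child, which bounds the length of a branch.

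We show, from the leaves upwards, that a node of $T_v$ with trace of size $d$ has at most $d!$ leaves of $T_v$ below it. This is clear for a leaf. An accepting node has at most one child in $T_v$. For a rejecting node, the traces of its children in $T_v$ form an antichain. If their sizes are $d_1,d_2,\ldots$, then the LYM inequality gives
$\sum_i d_i!\le\sum_i d_i!\,(d-d_i)!\le d!$.
\end{proof}

\begin{theorem}\label{thm:solve}
A Rabin game can be solved in time $(r^*!)^{O(1)}\cdot\poly(M,k)$ by an algorithm that is given only the game. If Player~1 wins, then she has a winning strategy with at most $r^*!$ memory states.
\end{theorem}
\begin{proof}
We recall the transformation of~\cite{CCF21}. At a state $v$ we maintain a leaf $\ell$ of $T_v$, or a dummy value if $v$ lies on no cycle. A play makes finitely many moves that do not stay within a root, and after such a move $\ell$ is reset to a fixed value. On any other move, to a state $v'$, we \emph{emit} the deepest node $N$ that contains $v'$ on the path from the root to $\ell$. If $N$ is a leaf of $T_{v'}$, it becomes the new $\ell$. Otherwise we take the next child of $N$ that contains $v'$, in cyclic order after the child leading to $\ell$ (the first such child if $\ell=N$). The new $\ell$ is its first leaf in $T_{v'}$.

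Consider a play whose set of recurring states is $I$, and the least depth emitted infinitely often. From some point on, $\ell$ stays in the subtree of one node $N$ of that depth, and $N$ is emitted infinitely often. Thus $I\subseteq N$. If $I$ were inside a child of $N$, then the cyclic order would reach this child, after which $N$ would never be emitted. By~\eqref{eq:status}, $I$ has the status of $N$.

Give a move the depth of its emitted node as priority, plus one if the root is rejecting. Then Player~0 wins iff the least recurring priority is even. By Lemmas~\ref{lem:sep} and~\ref{lem:width}, this parity game has at most $r^*!$ copies of each state and at most $2r^*+3$ priorities. Moreover $T$ has at most $n\cdot r^*!$ leaves. So the game can be built and solved in the stated time. Numbering the leaves of each $T_v$ turns a positional strategy of Player~1 into a strategy with memory $[r^*!]$.
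\end{proof}

\begin{remark}
Under ETH, time $2^{o(r^*\log r^*)}\poly(M,k)$ is impossible. In the hard games of~\cite[Theorem~4.1]{CPPST24}, the $k$ right-hand sides are disjoint, and all their states have the same unique successor. Routing the edges that leave each $R_i$ through one fresh state gives a game with the same winner and $r^*\le k$.
\end{remark}

\section{Computing the Least Rabin Number}

\subsection{Exact Minimization}

\begin{theorem}\label{thm:hard}
Deciding whether $r^*\le r$ is NP-hard, and W[1]-hard with parameter $r$, even for conditions consisting of one pair $(V\setminus R,R)$.
\end{theorem}
\begin{proof}
Directed Multicut asks whether $p$ arcs can be deleted from a digraph so as to destroy all paths from $s_i$ to $t_i$, for each given pair $(s_i,t_i)$. With four pairs it is NP-hard and W[1]-hard with parameter $p$~\cite{PW18}. Passing to the line digraph, we are given a digraph on a set $W$ and sets $S_i,T_i\subseteq W$ for $i\in[4]$. We seek $Z\subseteq W$ with $|Z|\le p$ that meets every path from $S_i$ to $T_i$, for each $i$.

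For each $i$, add states $a_i$ and $g_i$, edges from $a_i$ to $S_i$, and edges from $T_i$ to $a_i$. For each $j\in[p+9]$, add fresh states and edges $g_i\to x_{ij}\to a_i\to y_{ij}\to g_i$. Put a loop on every state, and add an initial state with edges to all the others. Let Player~1 choose the edges. Let $R$ contain all states except the $a_i$ and $g_i$. The accepting cycles are the eight singletons $\{a_i\}$ and $\{g_i\}$. We claim that $Z$ exists iff $r^*\le p+8$.

Given $Z$, let $X$ consist of $Z$ and all $a_i,g_i$. A cycle properly containing $\{g_i\}$ contains $a_i$. A cycle properly containing $\{a_i\}$ contains $g_i$, another $a_{i'}$, or a path in $W$ from $S_i$ to $T_i$. So $X$ is separating.

Conversely, let $X$ be separating with $|X|\le p+8$. For each $i$ there is a $j$ with $x_{ij},y_{ij}\notin X$. The rejecting cycle $\{g_i,x_{ij},a_i,y_{ij}\}$ then forces both $a_i$ and $g_i$ into $X$. Thus $|X\cap W|\le p$. A path from $S_i$ to $T_i$ forms a rejecting cycle with $a_i$, so it meets $X\cap W$.
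\end{proof}

\subsection{Approximate Minimization}

For cycles $C\subseteq D$, an \emph{ear} of $C$ in $D$ is a nonempty path in $D\setminus C$ that has an edge from $C$ to its first state and an edge from its last state to $C$.

\begin{lemma}[The Ear Lemma]\label{lem:ear}
\begin{enumerate}
\item A set $X$ is separating iff it meets every ear of $C$ in $D$, for every rejecting node $D$ of $T$ and every child $C$ of $D$.
\item Let $X$ be separating. If a rejecting cycle $E$ meets a node $N$ and $E\cap X\subseteq N$, then $E\subseteq N$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Adding an ear to $C$ gives a rejecting cycle, so a separating set meets the ear. Conversely, let $C_0\subseteq D_0$ be an accepting and a rejecting cycle. Choose a node $D\supseteq D_0$ with no child containing $D_0$. By~\eqref{eq:status}, $D$ is rejecting, so $C_0$ lies in a child $C$. Since $D_0$ meets $C$ and is not contained in it, $D_0$ contains an ear of $C$. This ear lies in $D_0\setminus C_0$.

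(2) We use induction on the depth of $N$. The claim is clear for a root. Otherwise $E$ lies in the parent of $N$ by induction, and so does the cycle $N\cup E$. This cycle has the status of $N$: by closure under union if $N$ is rejecting, and because $X$ misses $E\setminus N$ if $N$ is accepting. Maximality of $N$ gives $E\subseteq N$.
\end{proof}

We also use the following consequence of~\cite{ENSS98}. If $\tau$ vertices of a digraph meet all simple cycles through a given set of terminals, then $O(\tau^2)$ such vertices can be found in polynomial time. Terminals may be chosen.

\begin{theorem}\label{thm:approx}
Given a Rabin game, an equivalent condition with Rabin number $O(r^*3^{r^*})$ can be computed in time $\poly(M,k)$.
\end{theorem}
\begin{proof}
For the analysis, take traces with respect to a separating set $X^*$ of size $r^*$. Call a set \emph{active} if it labels a rejecting node that has a child. Active sets have nonempty traces, so by Lemma~\ref{lem:ear}(2) distinct active sets have distinct traces.

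Explore $T$, expanding each label once. If more than $n$ active sets appear, then $n<2^{r^*}$, and we return $\rho$. Otherwise we obtain all labels in polynomial time.

Fix an active set $D$. For a child $C$, let $K(C)$ be a smallest set meeting all ears of $C$ in $D$. It is a minimum vertex cut, and $|K(C)|\le r^*$ by Lemma~\ref{lem:ear}(1). Call a child \emph{isolated} if it is disjoint from the other children. We select states in three steps.
\begin{enumerate}
\item Select $K(C)$ for every child $C$ that is not isolated.
\item In the graph induced by $D$, contract each isolated child to a terminal without a loop. Use~\cite{ENSS98} to find a set $Z$ meeting all simple cycles through terminals. Select the set $X_1$ consisting of the non-terminals in $Z$ and the sets $K(C)$ for the terminals $C\in Z$.
\item Select $K(C)$ for every isolated child $C$ that meets $X_1$.
\end{enumerate}

We check that every ear $P$ of every child $C$ is met. We may assume that $C$ is isolated, is not in $Z$, and misses $X_1$. After contraction, $C\cup P$ contains a simple cycle through $C$. So $P$ contains a non-terminal of $Z$, and we are done, or $P$ meets a child $C'\in Z$. In the latter case the cycle $C\cup P$ contains an ear of $C'$, and hence a state of $K(C')\subseteq X_1$. That state lies in $P$.

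We now count. By Lemma~\ref{lem:width}, the children in Step~1 have nonempty and pairwise distinct traces. This step thus selects at most $r^*2^{|D\cap X^*|}$ states. In Step~2, the image of $X^*\cap D$ meets all simple cycles through terminals, since one avoiding it would lift to an ear avoiding $X^*$. So $|Z|=O((r^*)^2)$, and Steps~2 and~3 select $O((r^*)^4)$ states. Summing over the traces of the active sets, we obtain a separating set $X$ of size at most $r^*3^{r^*}+O((r^*)^42^{r^*})$.

For each accepting label $C$, output the pair $(L_C,X\setminus C)$, where $L_C$ is $C$ minus its children. A rejecting cycle that meets $C$ and misses $X\setminus C$ lies in $C$ by Lemma~\ref{lem:ear}(2). It therefore lies in a child and misses $L_C$. For an accepting cycle $E$, choose a node $C\supseteq E$ with no child containing $E$. By~\eqref{eq:status}, $C$ is accepting. If $E$ missed $L_C$, then the children meeting $E$ would unite into one rejecting cycle containing $E$, contrary to the choice of $C$. So $E$ satisfies $(L_C,X\setminus C)$.
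\end{proof}

\section{Factorial Memory on Arenas of Linear Size}

We now show that the memory bound of Theorem~\ref{thm:solve} is tight, up to the constant in the exponent, even when the whole arena has size $O(r^*)$.

The idea is as follows. Player~1 must serve requests using one of many \emph{keys}. To use a key she needs a schedule for it and the combinations of its \emph{locks}. Player~0 must display the combinations for one key, but he chooses which. So she must remember either the schedules of all keys or combinations that are not on display. Both turn out to be expensive.

\subsection{The Game}

Let $b=2^\kappa$. The keys are the vectors $\theta\in\mathbb F_2^\kappa$, and the locks are the $2b$ elements of $\mathbb F_2^\kappa\times\mathbb F_2$. The locks of a key are given by the Hadamard code: $N(\theta)=\{(x,\langle x,\theta\rangle):x\in\mathbb F_2^\kappa\}$. Thus $|N(\theta')\setminus N(\theta)|=b/2$ for $\theta'\ne\theta$.

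A lock $u$ has \emph{gates} $g\in[b]$, and each gate has a \emph{row} of \emph{cells} $(u,g,x)$ with $x\in\mathbb Z_{2b}$. For a \emph{phase} $p\in[b]$, a \emph{$p$-word} is a tuple $S=(S_g)_{g\in[b]}$ of subsets of $\mathbb Z_{2b}$, each of size $2b-p$. Its \emph{order} lists the gates by increasing value of $(\sum_{x\in S_g}x)\bmod 2b$, with ties broken by $g$.

The game $G_b$ is turn-based. A \emph{round} starts at the initial state $s$ and ends on the next return to $s$.
\begin{enumerate}
\item Player~0 goes through all cells in a fixed order, visiting either $\st{show}_{u,g,x}$ or $\st{hide}_{u,g,x}$ for each. He then picks a phase $p$. All further states of the round belong to this phase.
\item Player~1 either continues, or \emph{objects} and returns to $s$ through $\st{obj}_p$.
\item Player~0 picks $j\in[b]$ and visits $\st{req}_{p,j}$. He offers $j$ indices from $[b]$, one at a time in increasing order. Player~1 must take one of them at the moment it is offered. The states record the current index and the number of offers left.
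\item Having taken $i$, Player~1 picks a key $\theta$. The play visits $\st{opt}_{p,\theta,i}$ and then $\st{key}_{p,\theta}$, where Player~0 picks $u\in N(\theta)$ and moves to $\st{lock}_{p,u}$.
\item At $\st{lock}_{p,u}$, Player~1 tries a gate $g$. Player~0 either returns to $\st{lock}_{p,u}$ through $\st{no}_{p,u,g}$, or returns to $s$ through $\st{yes}_{p,u,g}$.
\end{enumerate}
There are $4b^3$ cells, and each phase needs $O(b^2)$ states and edges. With binary alphabets, the arena therefore has $n=\Theta(b^3)$ states.

The winning condition is a list of \emph{rules}. A rule has a state, its \emph{trigger}, and a family of sets of states, its \emph{supports}. It demands that if the trigger recurs infinitely often, then so do all states of some support. Player~1 wins if all of the following rules hold.
\begin{description}
\item[(R1)] For each $p$ and $\theta$, the trigger is $\st{obj}_p$. A support consists of $p+1$ $\st{hide}$ states from one row of one lock in $N(\theta)$.
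\item[(R2)] The trigger is $\st{req}_{p,j}$. A support consists of $j$ states $\st{opt}_{p,\theta,i}$ with a common key $\theta$.
\item[(R3)] The trigger is $\st{lock}_{p,u}$. The supports are $\{s\}$ and $\{\st{no}_{p,u,g}:g\in[b]\}$.
\item[(R4)] The trigger is $\st{yes}_{p,u,g}$. Each $p$-word $S$ gives a support. It consists of all $\st{show}_{u,h,x}$ with $h\in[b]$ and $x\in S_h$, and all $\st{no}_{p,u,h}$ with $h$ before $g$ in the order of $S$.
\end{description}
This is a Rabin game. A rule with trigger $v$ fails iff the play satisfies a pair $(\{v\},R)$, where $R$ is a subset of the union of the supports that meets every support. The index is at most $n2^n$.

\begin{lemma}\label{lem:wins}
Player~1 wins $G_b$.
\end{lemma}
\begin{proof}
It suffices to defeat each positional strategy of Player~0. Such a strategy fixes the shown cells, the phase $p$, the number $j$, the $j$ offered indices, a lock for each key, and an answer at each gate.

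Suppose that every key has a lock with a row in which more than $p$ cells are hidden. Then Player~1 always objects. The only recurring trigger is $\st{obj}_p$, and (R1) holds.

Otherwise, let $\theta$ be a key with no such lock, and let $u\in N(\theta)$ be the lock that Player~0 picks for it. The shown cells of $u$ include a $p$-word $S$. Player~1 always continues, takes the offered indices in turn, and picks $\theta$. In each round she tries the gates cyclically in the order of $S$, starting from the first. If all answers are no, then the only recurring trigger is $\st{lock}_{p,u}$, and (R3) holds. If not, every round ends at the first gate with answer yes, and (R2), (R3), and (R4) hold.
\end{proof}

\subsection{Recurrent Memory States}

Fix a finite-memory winning strategy of Player~1. All plays below follow it. Let $Q$ be the set of memory states that occur at $s$. For $U\subseteq V$, write $q\to_Uq'$ if some round that starts with memory $q$ avoids $U$ and ends with memory $q'$. Call $q$ \emph{$U$-recurrent} if $q\to_U^*q'$ implies $q'\to_U^*q$.

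\begin{lemma}[The Recurrence Lemma]\label{lem:rec}
\begin{enumerate}
\item For every chain $U_1\subseteq\cdots\subseteq U_t$, some $q\in Q$ is $U_i$-recurrent for all $i$.
\item Let $q$ be $U$-recurrent. If a finite sequence of rounds from $q$ avoids $U$ and visits the trigger of a rule, then some support of this rule is disjoint from $U$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Start from any $q_0\in Q$. As $Q$ is finite, we can choose successively a $U_i$-recurrent $q_i$ with $q_{i-1}\to_{U_i}^*q_i$. Then $q_i\to_{U_i}^*q_t$, and $U_i$-recurrence is preserved along $\to_{U_i}$. So $q_t$ is as required.

(2) Extend the sequence by rounds that avoid $U$ until the memory is $q$ again. Player~0 can reach $q$ and then repeat this loop forever. The trigger recurs and Player~1 wins, so the loop contains a support.
\end{proof}

We apply the lemma to a random chain. Order the cells of each row uniformly at random. Let $S^{p,u}$ be the $p$-word obtained by deleting the first $p$ cells from each row of $u$, and let $\pi^{p,u}$ be its order. For each phase $p$ and key $\theta$, choose a uniformly random permutation $\alpha^{p,\theta}$ of $[b]$. All choices are independent. The \emph{data of phase $p$} are the $p$-th cells of the rows and the permutations $\alpha^{p,\theta}$.

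Starting from the empty set, add states as follows, for $p=1,\ldots,b$.
\begin{itemize}
\item Add the $\st{show}$ state of the $p$-th cell of every row.
\item For $m=b,\ldots,1$, add $\st{no}_{p,u,\pi^{p,u}(m)}$ for all $u$, and call the result $U_{p,m}$.
\item For $j=b,\ldots,1$, add $\st{opt}_{p,\theta,\alpha^{p,\theta}(j)}$ for all $\theta$, and call the result $U'_{p,j}$.
\end{itemize}
Call $q$ \emph{$p$-good} if it is $U_{p,m}$-recurrent and $U'_{p,j}$-recurrent for all $m$ and $j$. This event depends only on the data of phases $1,\ldots,p$.

\begin{lemma}[The Phase Lemma]\label{lem:phase}
Fix $q\in Q$, a phase $p$, and the data of all earlier phases. The probability that $q$ is $p$-good is at most
\[
\varepsilon_b=(b!)^{-b}+b\,2^b\,(8/b)^{b^2/2}.
\]
\end{lemma}
\begin{proof}
For a key $\theta$ and a nonempty $J\subseteq[b]$, define the \emph{test} $(\theta,J)$, which starts at $s$ with memory $q$. Player~0 shows exactly the words $S^{p,u}$ for $u\in N(\theta)$, hides all other cells, and picks phase $p$. He repeats this as long as Player~1 objects. Each row of a lock in $N(\theta)$ has only $p$ hidden cells, so by (R1) she eventually continues. He then visits $\st{req}_{p,|J|}$ and offers $J$. She takes an index $i(\theta,J)\in J$ and picks a key $t(\theta,J)$.

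The entire course of the test, including her memory, is determined by $\theta$, $J$, and the words $S^{p,u}$ with $u\in N(\theta)$. We split the event that $q$ is $p$-good into two cases.

\medskip\noindent\emph{Case 1: $t(\theta,J)=\theta$ for all tests.}
Fix $\theta$ and $j$, write $\alpha=\alpha^{p,\theta}$, and let $J=\{\alpha(1),\ldots,\alpha(j)\}$. Run the test $(\theta,J)$, and let Player~0 finish the round by picking any lock of $\theta$ and answering yes at once. If $i(\theta,J)\ne\alpha(j)$, then these rounds avoid $U'_{p,j}$ and visit $\st{req}_{p,j}$. But each key has only $j-1$ $\st{opt}$ states of phase $p$ outside $U'_{p,j}$. This contradicts Lemma~\ref{lem:rec}(2) for (R2). Hence
\[
\alpha(j)=i\bigl(\theta,\;[b]\setminus\{\alpha(j+1),\ldots,\alpha(b)\}\bigr)
\qquad\text{for } j=b,\ldots,1.
\]
Once the words of phase $p$ are fixed, these equations determine all $b$ permutations $\alpha^{p,\theta}$. The permutations are independent of the words, so this case has probability at most $(b!)^{-b}$.

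\medskip\noindent\emph{Case 2: $t(\theta,J)\ne\theta$ for some test.}
Fix one of the at most $b2^b$ tests $(\theta,J)$, and condition on the words $S^{p,u}$ with $u\in N(\theta)$. This determines $\theta'=t(\theta,J)$. Suppose that $\theta'\ne\theta$, and let $u\in N(\theta')\setminus N(\theta)$. Let Player~0 continue the test by picking $u$ and always answering no. By (R3), Player~1 tries every gate. List the gates as $g_1,\ldots,g_b$ in the order of their first tries. This list is also determined by the conditioning.

We claim that $g_m=\pi^{p,u}(m)$ for all $m$ if $q$ is $p$-good. Assume this for all indices below $m$, and let Player~0 instead answer yes at the first try of $g_m$. The resulting rounds avoid $U_{p,m}$: this set contains no $\st{opt}$ state of phase $p$, and only $g_1,\ldots,g_{m-1}$ were refused. By Lemma~\ref{lem:rec}(2), some support of $\st{yes}_{p,u,g_m}$ is disjoint from $U_{p,m}$. Each row has exactly $2b-p$ $\st{show}$ states outside $U_{p,m}$, so the word of this support is $S^{p,u}$. All gates before $g_m$ in $\pi^{p,u}$ are therefore among $g_1,\ldots,g_{m-1}$. Since $g_m$ is different from these gates, the claim follows.

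It remains to bound the probability that $\pi^{p,u}$ is a prescribed order. Given the earlier phases, the residues of the $b$ rows of $S^{p,u}$ are independent, and each is uniform on a set of $2b-p+1>b$ values. Read in the prescribed order, they must form a nondecreasing sequence in $\{0,\ldots,2b-1\}$. There are $\binom{3b-1}{b}\le8^b$ such sequences, so the probability is at most $(8/b)^b$. The words of the $b/2$ locks in $N(\theta')\setminus N(\theta)$ are independent of each other and of the words on which we conditioned. Each test thus contributes at most $(8/b)^{b^2/2}$.
\end{proof}

\begin{theorem}\label{thm:memory}
For every sufficiently large power of two $b$, there is a Rabin game with $n=\Theta(b^3)$ states, two actions per player, and at most $n2^n$ pairs, which Player~1 wins, and in which every winning strategy of hers has at least $b^{b^3/3}=2^{\Omega(n\log n)}$ memory states. In these games $r^*=\Theta(n)$.
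\end{theorem}
\begin{proof}
Take $G_b$, which Player~1 wins by Lemma~\ref{lem:wins}. By Lemma~\ref{lem:phase}, a fixed $q\in Q$ is good in all $b$ phases with probability at most $\varepsilon_b^{\,b}$. By Lemma~\ref{lem:rec}(1), for every outcome some $q\in Q$ is good in all phases. Hence $|Q|\,\varepsilon_b^{\,b}\ge1$. For large $b$ we have $\varepsilon_b\le b^{-b^2/3}$, which gives the bound. Finally, Theorem~\ref{thm:solve} yields $r^*!\ge2^{\Omega(n\log n)}$, and $r^*\le n$.
\end{proof}

\begin{remark}
The index can be lowered by joining $c$ copies of $G_b$ at $s$, where Player~0 picks the copy. Concatenating the random chains of the copies gives a game with $n=\Theta(cb^3)$, index $c\,2^{O(b^3)}$, and memory at least $b^{cb^3/3}$. Taking $b=\Theta(n^{\epsilon/4})$ for a fixed $0<\epsilon<1$, the bound $2^{\Omega(n\log n)}$ holds with at most $2^{n^\epsilon}$ pairs. We do not obtain it with polynomially many pairs.
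\end{remark}

Table~\ref{tab:memory} compares Theorem~\ref{thm:memory} with the earlier factorial lower bounds.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
\textbf{Source} & \textbf{Objective} & \textbf{Memory} & \textbf{States}\\
\hline
Dziembowski et al.~\cite{DJW97} & Muller, $c$ colours & $2^{\Omega(c\log c)}$ & $O(c)$\\
Horn~\cite{Horn05} & Streett, $k$ pairs & $k!$ & $O(k^2)$\\
Theorem~\ref{thm:memory} & Streett, $2^{O(r^*)}$ pairs & $2^{\Omega(r^*\log r^*)}$ & $O(r^*)$\\
\hline
\end{tabular}
\caption{Factorial lower bounds on memory. The Streett objective is that of Player~1 in a Rabin game.}
\label{tab:memory}
\end{table}

\section{Conclusions}

The least Rabin number is hard to compute, yet it bounds the cost of solving a game and the memory of Player~1, however the condition is written. Its factorial cannot be removed from the memory bound, even on binary arenas with $O(r^*)$ states, where the winner can be found in single-exponential time.

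Two questions remain. One is whether the exponential guarantee of Theorem~\ref{thm:approx} can be made polynomial. The other is whether Player~1 can need $2^{\Omega(n\log n)}$ memory states on binary arenas when the index is polynomial in $n$.

\end{document}
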